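# The value of variance information for group structure estimation in linear panels with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear panel with $n$ individuals, $T$ periods and $p$ slopes that are constant within latent groups. Only the individual least squares slopes and their variance estimates are released. We assume i.i.d. data, bounded covariates with a regular density, and independent symmetric errors with Student-type tails of index $q>\max(2,p)$. For fixed centers and groups of comparable size, the point estimates allow exact recovery of the groups up to $n$ of order $T^{q-1}$. We prove that variance information moves this limit to $T^{q-1+p/2}$ and no further. The lower bound covers every variance estimate that is unchanged when the residual vector changes sign, and a simple new rule based on White's matrix attains it. For two groups of equal size, we also show that the spectral clustering method of Yu, Gu and Volgushev, run with White's matrices, has threshold exponent exactly $q-1+(p-1)/2$. Raw data, in contrast, allow exact recovery whenever $\log n=o(T)$.

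## 1 Introduction

Grouped panel models describe heterogeneity by letting regression coefficients take a few distinct values across individuals. The groups are unobserved, and much of the theory for these models rests on recovering them without error. Often the researcher cannot see the observations and has only an estimate for each individual, together with a measure of its precision.

Yu, Gu and Volgushev (2024), henceforth YGV, proposed a method for this situation that weighs differences of estimates by estimated covariance matrices. They show that, in a local regime, weighted distances classify an individual at least as well as the loss function does. They also show that their spectral clustering algorithm recovers all groups when, among other conditions, the largest estimation error is negligible relative to the separation of the groups. The first result concerns error probabilities of constant order. The second concerns a regime in which the point estimates already suffice. It thus remains to find out whether variance information extends the range in which exact recovery is possible, and by how much.

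Related work falls into three strands. The first gives sufficient conditions for exact recovery from raw panel data. Bonhomme and Manresa (2015) and Dzemski and Okui (2021) use light tails, while Su, Shi and Phillips (2016) use moment conditions and polynomial growth of $n$. Nishi and Okui (2026) study inference when memberships remain uncertain.

The second strand concerns optimality. Löffler, Zhang and Zhou (2021) and Chen and Zhang (2021) obtain optimal misclassification rates for Gaussian mixtures. Lin and Zeng (2010) show that likelihood-based summaries lose no first-order efficiency in meta-analysis. These results are exactly or asymptotically Gaussian. Exact recovery depends on events of probability $1/n$, for which a Gaussian approximation can be far off.

The third strand describes such events. Large deviations of heavy-tailed sums, and of least squares estimators, are caused by one large observation (Nagaev, 1979; Mikosch and de Vries, 2013). Studentized sums nevertheless have light tails (Efron, 1969; Eaton and Efron, 1970; Dembo and Shao, 2006). We use both facts. We know of no earlier bound on what the pair of estimate and variance estimate can achieve in this regime.

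We answer the question for least squares in a linear panel with i.i.d. data, bounded continuous covariates and symmetric errors of tail index $q>\max(2,p)$ (Assumption 2.1). For fixed centers and groups of comparable size, the thresholds for exact recovery are as follows.

| Information and method | Threshold | $t_3$ errors, $p=2$ |
|---|---|---|
| Point estimates, best method | $n\asymp T^{q-1}$ | $T^2$ |
| YGV's algorithm with White's matrices, two equal groups | $n=T^{q-1+(p-1)/2+o(1)}$ | $T^{5/2}$ |
| Point and variance estimates, best method | $n\asymp T^{q-1+p/2}$ | $T^3$ |
| Raw data, best method | $\log n\asymp T$ | exponential |

The first and last rows are benchmarks that follow from classical ideas. The two middle rows are our contribution. The results for the best methods also cover shrinking separation.

The mechanism is simple. One large error displaces the estimate by a vector $v$ and adds approximately $vv^\top$ to White's matrix. Weighting by this matrix discounts the line spanned by $v$, so confusion arises only if that line passes near another center. However, the matrix determines $v$ up to sign. A rule that uses this is confused only if the estimate lands near the midpoint of two centers. A reflection of the errors shows that this last ambiguity cannot be removed.

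Section 2 describes the setting, treats a single individual and presents the proposed method. Section 3 gives the results on exact recovery, and Section 4 concludes. Proofs are in the supplementary material.

## 2 Setting and proposed methodology

### 2.1 General setting

Let
$$
Y_{it}=\alpha_i+x_{it}^\top\beta_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
$$
with $T\ge p+2$. The intercepts are unrestricted. The slopes satisfy $\beta_i=\beta_k^*\in\mathbb R^p$ for $i\in I_k$, where $I_1,\dots,I_G$ is an unknown partition.

**Assumption 2.1.** The pairs $(x_{it},\varepsilon_{it})$ are i.i.d. with a law that does not depend on $n,T$, and $x_{it}$ is independent of $\varepsilon_{it}$.

1. The vector $x_{it}$ is bounded and has mean zero. It has a bounded density that is bounded away from zero near the origin.
2. The error has an even density $f(u)\asymp(1+|u|)^{-q-1}$ with $q>2$. The function $\ell=\log f$ has bounded and continuous first and second derivatives.

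Student's distribution with $q$ degrees of freedom satisfies the second part. Individual-specific means of the covariates can be absorbed in $\alpha_i$.

Let $X_i$ be the design, $\hat\beta_i$ the least squares slope and $r_i\in\mathbb R^T$ the residual vector of individual $i$. Put $\tilde x_{it}=x_{it}-\bar x_i$, $\hat Q_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}^\top$ and $a_{it}=\hat Q_i^{-1}\tilde x_{it}$. The variance estimate of White (1980) is
$$
\hat\Sigma_i=T^{-2}\sum_{t=1}^T a_{it}a_{it}^\top r_{it}^2 .
$$
We distinguish three levels of information about each individual:

- $\mathsf P$: the point estimate $\hat\beta_i$;
- $\mathsf V$: the triple $(\hat\beta_i,X_i,r_ir_i^\top)$;
- $\mathsf R$: the raw data.

Level $\mathsf V$ reveals the whole design, and the residual vector up to one global sign. It therefore contains the classical, White, leverage-adjusted, Newey–West, clustered and jackknife variance estimates at once. Our lower bounds at this level allow all of this information. Our upper bounds use only $(\hat\beta_i,\hat\Sigma_i)$.

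### 2.2 Loss functions versus weighted distances beyond the local regime

Consider one individual, drop the index $i$, and suppose that its slope is one of two known centers $\beta_1^*,\beta_2^*$. The risk $\mathcal R$ of a rule is the average of its two error probabilities. YGV compare the rules that choose $k$ to minimize, respectively,
$$
\inf_\alpha\sum_t(Y_t-\alpha-x_t^\top\beta_k^*)^2, \tag{1}
$$
$$
\|\hat\Sigma^{-1/2}(\hat\beta-\beta_k^*)\|. \tag{2}
$$
We add a third rule, which minimizes the spectral norm
$$
\big\|\hat\Sigma-(\hat\beta-\beta_k^*)(\hat\beta-\beta_k^*)^\top\big\|. \tag{3}
$$
We call this *variance matching*. For $p=1$, it selects the center whose squared distance from the estimate is closest to the squared standard error.

Define
$$
D=\sqrt T\,\|\beta_2^*-\beta_1^*\|,\qquad \pi_j=T^{1-q/2}D^{-q-j}.
$$

**Theorem 2.1.** *Let Assumption 2.1 hold, fix $M>0$, and let $1\le D\le M\sqrt T$. There are constants $c,C>0$, depending only on $M$ and the law of $(x_{it},\varepsilon_{it})$, with the following properties.*

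*(i) The lower bound $\mathcal R\ge c(\pi_j+e^{-CD^2})$ holds*

- *with $j=0$ for rule (1) and for every rule based on $\mathsf P$;*
- *with $j=p-1$ for rule (2);*
- *with $j=p$ for every rule based on $\mathsf V$.*

*(ii) If also $q>p$, the upper bound $\mathcal R\le C(\pi_j+e^{-cD^2})$ holds*

- *with $j=0$ for rule (1) and for the Euclidean nearest-center rule;*
- *with $j=p-1$ for rule (2);*
- *with $j=p$ for rule (3).*

The errors are homoscedastic, so rules (1) and (2) are locally equivalent by Theorem 2.1 of YGV. For fixed centers and $q>p$, however, rule (2) has a smaller risk by a factor of order $T^{(p-1)/2}$. Rule (3) gains a further factor $\sqrt T$, even when $p=1$.

**Remark 2.1.** The gain requires an *estimated* variance. With the true asymptotic covariance in place of $\hat\Sigma$, rule (2) is based on $\mathsf P$. With the classical estimate, which is proportional to $\hat Q^{-1}$, it coincides with rule (1).

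**Remark 2.2.** Releasing $\hat\alpha$ as well does not affect the lower bounds if the risk is maximized over $\alpha$. Indeed, $\hat\alpha-\alpha$ is a function of $(X,\varepsilon)$. If $\alpha$ is drawn uniformly from $[-A,A]$, replacing $\hat\alpha$ by the independent variable $\alpha$ changes the joint law with $(X,\varepsilon)$ by at most $E\min\{1,|\hat\alpha-\alpha|/(2A)\}$ in total variation. This vanishes as $A\to\infty$.

### 2.3 Proposed methodology

When the centers are unknown, rough estimates of them are enough.

**Algorithm 1 (variance matching).** The input is $G$ and $(\hat\beta_i,\hat\Sigma_i)_{i\le n}$.

1. Find $\hat\theta_1,\dots,\hat\theta_G$ that minimize $\sum_i\min_k\|\hat\beta_i-\theta_k\|$ up to a fixed constant factor.
2. Assign $i$ to the group $k$ that minimizes $\|\hat\Sigma_i-(\hat\beta_i-\hat\theta_k)(\hat\beta_i-\hat\theta_k)^\top\|$.

The optimal Euclidean $G$-medoids are one valid choice in the first step. The algorithm needs neither $q$ nor the separation.

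## 3 Theoretical Analysis

### 3.1 Optimal separation for exact recovery

Fix $G\ge2$, $\nu\in(0,1/G)$ and $M>0$. Call a partition *admissible* if every group has at least $\nu n$ members. The centers may depend on $n,T$. Their pairwise distances are at most $M$, and the smallest one is $\Delta>0$. Define
$$
\Delta_{\mathsf R}=\sqrt{\frac{\log n}{T}},\qquad
\Delta_{\mathsf V}=\Delta_{\mathsf R}\vee\frac{(nT^{1-q/2})^{1/(q+p)}}{\sqrt T},\qquad
\Delta_{\mathsf P}=\Delta_{\mathsf R}\vee\frac{(nT^{1-q/2})^{1/q}}{\sqrt T}.
$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $n,T\to\infty$, and let $\mathsf I\in\{\mathsf P,\mathsf V,\mathsf R\}$.*

*(i) If $\Delta/\Delta_{\mathsf I}\to0$, then for every procedure based on $\mathsf I$ the probability of exact recovery, minimized over admissible partitions, tends to zero. This holds even if the centers and the law of $(x_{it},\varepsilon_{it})$ are known.*

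*(ii) If $q>p$ and $\Delta/\Delta_{\mathsf I}\to\infty$, then a procedure that uses only $\mathsf I$ and $G$ recovers every admissible partition with probability tending to one. For $\mathsf I=\mathsf V$, Algorithm 1 is such a procedure.*

### 3.2 The threshold of spectral clustering with variance information

The algorithm of YGV starts from the similarities
$$
A_{ij}=\exp\big(-\|(\hat\Sigma_i+\hat\Sigma_j)^{-1/2}(\hat\beta_i-\hat\beta_j)\|\big),\qquad d_i=\sum_jA_{ij}.
$$
It takes orthonormal eigenvectors for the $G$ smallest eigenvalues of the Laplacian $I-(A_{ij}/\sqrt{d_id_j})_{ij}$. It normalizes the rows of the resulting $n\times G$ matrix and applies $k$-means to them. We take the last step to return a global minimizer.

**Theorem 3.2.** *Let Assumption 2.1 hold with $q>p$. Suppose that there are two groups of equal size with fixed distinct centers, and that $n=2\lceil T^\gamma\rceil$ for a fixed $\gamma>0$. Put*
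$$
\gamma^*=q-1+\frac{p-1}{2}.
$$
*As $T\to\infty$, the probability that the algorithm of YGV recovers the groups exactly tends to one if $\gamma<\gamma^*$, and to zero if $\gamma>\gamma^*$.*

**Remark 3.1.** Theorem 3.2 of YGV requires $\max_i\|\hat\beta_i-\beta_i\|=o_P(\Delta)$. For fixed centers, Lemma 5.5 below gives $P(\|\hat\beta_i-\beta_i\|\ge\Delta)\ge cT^{1-q}$, so this requirement forces $n=o(T^{q-1})$. In the setting of our Theorem 3.2, the exponent can therefore be raised by exactly $(p-1)/2$ for their algorithm. It can be raised by exactly $p/2$ for the best algorithm with the same input.

## 4 Conclusion

In the model studied here, with fixed centers and $q>p$, variance estimates multiply the number of individuals that can be grouped without error by a factor of order $T^{p/2}$. They cannot close the gap to the raw data. A data provider who wants to close it should release a robust point estimate, such as the one used in the proof of Theorem 3.1.

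The results concern least squares. They make no claim about the quantile and logistic estimators with bounded scores for which YGV verify their conditions. The lower bounds in Theorems 2.1 and 3.1 hold for every $p$, but we prove that they are attained only for $q>p$. That restriction, the constants in the Gaussian terms, serial dependence and finite-sample performance are left for further work.

---

# SUPPLEMENTARY MATERIAL

## 5 Proofs

### 5.1 Notation

Sections 5.1–5.3 concern one individual. The constants $c,C>0$ may change from line to line and do not depend on $n,T$ or the centers. For positive definite $A$, write $|y|_A=(y^\top A^{-1}y)^{1/2}$. Put
$$
\mu=T^{1-q/2},\qquad \delta=\sqrt T(\beta_2^*-\beta_1^*),\qquad z_t=(1,x_t^\top)^\top,
$$
$$
S=\sqrt T(\hat\beta-\beta)=T^{-1/2}\sum_ta_t\varepsilon_t,\qquad \Omega=T\hat\Sigma,\qquad \Lambda=T^{-1}\sum_ta_ta_t^\top\varepsilon_t^2 .
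$$
The last three quantities are functions of $(X,\varepsilon)$ alone. In Section 5.2 we assume that $D=\|\delta\|\le M\sqrt T$ exceeds a sufficiently large constant. Then $T$ is large as well.

We use three standard inequalities.

- **Bernstein and Bennett** (Boucheron et al., 2013, Chapter 2). If $Z_s$ are independent and centered, $|Z_s|\le y$ and $\sum_s\operatorname{Var}Z_s\le v$, then for $x>0$
$$
P\Big(\sum_sZ_s\ge x\Big)\le\min\Big\{e^{-x^2/(2v+xy)},\ \Big(\frac{ev}{xy}\Big)^{x/y}\Big\}. \tag{4}
$$
- **Vapnik and Chervonenkis** (1971). On a class of sets of finite VC dimension, the empirical measure of $T$ i.i.d. points is uniformly within $1/8$ of the true measure with probability at least $1-Ce^{-cT}$.
- **Bretagnolle and Huber** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the hypotheses.

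### 5.2 Preliminary results

The first lemma shows that the studentized estimation error has light tails.

**Lemma 5.1.** *There are $c_0>0$ and an event $\mathcal G$ with $P(\mathcal G^c)\le Ce^{-cT}$ on which*
$$
\hat Q\succeq c_0^2I/2,\qquad \Omega\succeq cI,\qquad |S|_\Omega\le CW,\quad\text{where }W=|S|_\Lambda .
$$
*If $\mathcal F$ is generated by $X$ and $|\varepsilon_1|,\dots,|\varepsilon_T|$, then $P(W\ge w\mid\mathcal F)\le2pe^{-w^2/(2p)}$.*

*Proof.* For each unit vector $v\in\mathbb R^{p+2}$, the variable $(z_t^\top,\varepsilon_t)v$ is almost surely nonzero. By compactness of the sphere and Fatou's lemma, there is $c_0>0$ such that $P(|(z_t^\top,\varepsilon_t)v|\le c_0)\le1/8$ for all unit $v$. Let $\mathcal G$ be the event that, for every unit $v$, at most $T/4$ indices satisfy $|(z_t^\top,\varepsilon_t)v|\le c_0$. The VC inequality bounds $P(\mathcal G^c)$.

Write $r_t=\varepsilon_t-z_t^\top\psi$, where $\psi$ is the estimation error of $(\hat\alpha,\hat\beta)$. On $\mathcal G$, for each unit $u\in\mathbb R^p$, at least $3T/4$ indices satisfy $|u^\top\tilde x_t|>c_0$. This gives the bound on $\hat Q$. Also, at least $3T/4$ indices satisfy $r_t^2>c_0^2(1+\|\psi\|^2)$. At least $T/2$ indices satisfy both inequalities, and $\hat Q\preceq CI$, so
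$$
\Omega\succeq c(1+\|\psi\|^2)I.
$$
Since $\varepsilon_t^2\le2r_t^2+C\|\psi\|^2$, we obtain $\Lambda\preceq2\Omega+C\|\psi\|^2I\preceq C\Omega$. Hence $|S|_\Omega\le CW$.

The last claim is the symmetry argument of Efron (1969). Given $\mathcal F$, each coordinate of $\Lambda^{-1/2}S$ is a Rademacher sum whose squared coefficients add up to one. Apply Hoeffding's inequality to each coordinate. ∎

We next isolate one observation. A subscript $-t$ indicates that observation $t$ is omitted. Define
$$
v_t=x_t-\bar x_{-t},\qquad Q_t=T^{-1}\sum_{s\ne t}(x_s-\bar x_{-t})(x_s-\bar x_{-t})^\top,\qquad b_t=Q_t^{-1}v_t,
$$
and the events $\mathcal H=\{\hat Q\succeq c_0^2I/2\}$ and $\mathcal H_t=\{Q_t\succeq c_0^2I/4\}$. We have
$$
\tilde x_t=(1-T^{-1})v_t,\qquad \hat Q=Q_t+T^{-1}(1-T^{-1})v_tv_t^\top .
$$
Thus $\mathcal G\subset\mathcal H\subset\mathcal H_t$ for every $t$. On $\mathcal H_t$, all $a_s$ are bounded, and the Sherman–Morrison formula gives
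$$
a_t=\kappa_tb_t,\qquad |\kappa_t-1|\le C/T,
$$
where $\kappa_t$ depends only on $X$. The event $\mathcal H_t$ does not involve observation $t$. On this event, given $\varepsilon_t$ and the other observations, **the vector $b_t$ has a density bounded by $C$ and supported in a ball of radius $C$**.

The size and the contribution of observation $t$ are
$$
m_t=|\varepsilon_t|/\sqrt T,\qquad \zeta_t=b_t\varepsilon_t/\sqrt T .
$$
The remaining observations are measured by
$$
\sigma_t=1+\Big(\sum_{s\ne t}m_s^2\Big)^{1/2},\qquad R_t=\sigma_t+\Big\|T^{-1/2}\sum_{s\ne t}z_s\varepsilon_s\Big\| .
$$
Both are independent of $(x_t,\varepsilon_t)$. Finally, put $\bar\sigma_t=\sigma_t+m_t/\sqrt T$ and $\bar R_t=R_t+m_t/\sqrt T$, and let $\tau$ be the index of the largest $m_t$.

**Lemma 5.2.** *On $\mathcal H_t$ we have $\|S-\zeta_t\|\le C\bar R_t$, and*
$$
\Omega=\hat\zeta_t\hat\zeta_t^\top+N_t\quad\text{with}\quad\|\hat\zeta_t-\zeta_t\|\le C\bar\sigma_t/\sqrt T,\qquad 0\preceq N_t\preceq C\bar\sigma_t^2I .
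$$

*Proof.* The first bound follows from
$$
S=\kappa_t\zeta_t+\hat Q^{-1}T^{-1/2}\sum_{s\ne t}(x_s-\bar x)\varepsilon_s .
$$
The entries $(1+\tilde x_s^\top a_u)/T$ of the hat matrix are at most $C/T$ in absolute value. Hence, for every $s$,
$$
|r_s-\varepsilon_s|\le CT^{-1}\sum_u|\varepsilon_u|\le C\bar\sigma_t .
$$
The remaining claims follow with $\hat\zeta_t=a_tr_t/\sqrt T$ and $N_t=T^{-1}\sum_{s\ne t}a_sa_s^\top r_s^2$. ∎

Once the largest error is removed, the tail exponent doubles.

**Lemma 5.3.** *For fixed $0\le k<q$ and all $u>0$,*
$$
ER_t^k\le C,\qquad T\,E[m_t^k1\{m_t\ge u\}]\le C\mu u^{k-q}. \tag{5}
$$
*There is $u_0\ge1$ such that, for $u_0\le u\le M\sqrt T$,*
$$
P(\bar\sigma_\tau\ge u)\le C\mu u^{-2q},\qquad P(\bar R_\tau\ge u)\le C(\mu u^{-2q}+e^{-cu^2}). \tag{6}
$$

*Proof.* The first bound in (5) follows from the Rosenthal and Jensen inequalities. The second follows by integrating the bound on $f$.

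For (6), let $\eta>0$ be a small constant. By (5),
$$
P(m_\tau>u\sqrt T/4)\le C\mu u^{-q}T^{-q/2}\le C\mu u^{-2q}.
$$
The probability that two of the $m_s$ exceed $\eta u$ is at most $C_\eta\mu^2u^{-2q}$. Outside these two events,
$$
\bar\sigma_\tau\le1+\sqrt{Z_2}+u/4,\qquad \bar R_\tau\le\bar\sigma_\tau+\|Z_1\|+C\eta u,
$$
where
$$
Z_1=T^{-1/2}\sum_sz_s\varepsilon_s1\{m_s\le\eta u\},\qquad Z_2=\sum_sm_s^21\{m_s\le\eta u\}.
$$
We have $EZ_2\le E\varepsilon_1^2$. For small $\eta$ and large $u_0$, it therefore suffices to bound $P(Z_2-EZ_2>u^2/16)$ and, for the second claim only, $P(\|Z_1\|>u/4)$.

Split each sum according to whether $m_s\le T^{-1/4}$. By symmetry, both parts of $Z_1$ are centered.

For the parts with $m_s\le T^{-1/4}$, use the first bound in (4). The summands of $Z_2$ are at most $T^{-1/2}$ and have total variance at most $CT^{-1/2}$, which gives $e^{-cu^2\sqrt T}$. Those of $Z_1$ are at most $CT^{-1/4}$ and have bounded total variance, which gives $C(e^{-cu^2}+e^{-cuT^{1/4}})$. Apart from $e^{-cu^2}$, these terms are $O(\mu u^{-2q})$.

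For the other parts, (5) gives
$$
v:=\sum_sE[m_s^21\{m_s>T^{-1/4}\}]\le C\sqrt\mu .
$$
The summands of $Z_1$ are at most $C\eta u$ with total variance at most $Cv$. Those of $Z_2$ are at most $\eta^2u^2$ with total variance at most $\eta^2u^2v$. The second bound in (4) gives $C\{Cv/(\eta u^2)\}^{c/\eta}$ and $(Cv/u^2)^{c/\eta^2}$, with $c$ independent of $\eta$. Choose $\eta$ so that both exponents exceed $q$. Both bounds are then $O(\mu u^{-2q})$. ∎

The next lemma contains the upper bounds. Define
$$
\Gamma=\zeta_\tau\zeta_\tau^\top+\bar\sigma_\tau^2I,\qquad L=|\delta|_\Gamma .
$$
These are $\mathcal F$-measurable and $\Gamma\succeq I$. By Lemma 5.2, $\Omega\preceq C\Gamma$ on $\mathcal H$.

**Lemma 5.4.** *Let $q>p$, and fix $c'\in(0,1)$ and $K\ge0$. The constants below may depend on $c'$ and $K$.*

*(a) $P(\|S\|\ge c'D)\le C(\pi_0+e^{-cD^2})$.*

*(b) $P(L\le w,\mathcal H)\le Cw^{q+p-1}\pi_{p-1}$ for $1\le w\le D/(2u_0)$.*

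*(c) With probability at least $1-C(\pi_p+e^{-cD^2})$,*
$$
\|\Omega-yy^\top\|<\|\Omega-y'y'^\top\|
$$
*holds simultaneously for all $y,y'$ with $\|y-S\|\le K$ and $\|y'-(S-\delta)\|\le K$.*

*Proof.* Since $P(\mathcal H^c)\le Ce^{-cT}\le Ce^{-cD^2}$, we may work on $\mathcal H$.

(a) By Lemma 5.2, $\|S\|\le C(m_\tau+\bar R_\tau)$. Apply (5) and (6).

(b) Put $u=D/(2w)$. By (6), the event $\bar\sigma_\tau\ge u$ has probability at most $C\mu u^{-2q}\le C\mu u^{-q-p+1}$.

Suppose that $\bar\sigma_\tau<u$ and $L\le w$. By the definition of $\Gamma$, we can write $\delta=s\zeta_\tau+\bar\sigma_\tau e$ with $s^2+\|e\|^2\le w^2$. Then $\|s\zeta_\tau\|\ge D/2$, so $m_\tau\ge cu$. Moreover, the sine of the angle between $\delta$ and the line $\mathbb Rb_\tau$ is at most $w\bar\sigma_\tau/D$. Hence $b_\tau$ lies within $C\bar\sigma_\tau/u$ of the line $\mathbb R\delta$.

Take a union bound over the value $t$ of $\tau$, and use the bounded conditional density of $b_t$. By independence and (5), the probability is at most
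$$
Cu^{1-p}\,T\,E\big[(\sigma_t+m_t/\sqrt T)^{p-1}1\{m_t\ge cu\}\big]
\le C\mu u^{-q-p+1}\{1+(u/\sqrt T)^{p-1}\}.
$$
This proves (b), because $u\le M\sqrt T$.

(c) Put $\rho=\bar R_\tau+K$, and let $c_1$ be a small constant. By (6) and $q>p$, the event $\rho>c_1D$ has probability at most $C(\pi_p+e^{-cD^2})$.

Suppose that $\rho\le c_1D$ and that the inequality fails for some $y,y'$. Put $h=y-y'$ and $\bar y=(y+y')/2$, so that $D/2\le\|h\|\le2D$. The matrix
$$
yy^\top-y'y'^\top=h\bar y^\top+\bar yh^\top
$$
has norm $\|h\|\|\bar y\|+|h^\top\bar y|$. Lemma 5.2 gives $\|\hat\zeta_\tau-y\|\le C\rho$ and $\|N_\tau\|\le C\rho^2$. Therefore
$$
\tfrac12D\|\bar y\|\le\|yy^\top-y'y'^\top\|\le2\|\Omega-yy^\top\|\le C\rho(\|y\|+\rho)\le C\rho(\|\bar y\|+D).
$$
For small $c_1$ this implies $\|\bar y\|\le C\rho$, and hence
$$
\|\zeta_\tau-\delta/2\|\le C\rho\le D/4 .
$$
In particular, $m_\tau\ge cD$.

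Again take a union bound over the value $t$ of $\tau$. Given $\varepsilon_t$ and the other observations, the last display confines $b_t$ to a ball of radius
$$
C(\bar R_t+K)/m_t\le C(R_t+K)/D ,
$$
where we used $T^{-1/2}\le M/D$. By independence and (5), the probability is at most
$$
C\,T\,P(m_t\ge cD)\,D^{-p}\,E(R_t+K)^p\le C\pi_p. \qquad ∎
$$

The lower bounds rest on the following estimate, which does not require $q>p$.

**Lemma 5.5.** *Fix $\eta\in(0,1]$ and let $D$ be large enough, depending on $\eta$. There is an event $\mathcal E$ such that*
$$
P(S\in B,\mathcal E)\ge c_\eta\,\pi_p\operatorname{vol}(B)\quad\text{for all Borel }B\subset\{y:\|y\|\le3D\}. \tag{7}
$$
*On $\mathcal E$ we have $\|T^{-1/2}\sum_t\tilde x_t\ell'(\varepsilon_t)\|\le C_\eta$ and, with $C$ independent of $\eta$,*
$$
\Omega=\hat\zeta\hat\zeta^\top+N,\qquad\|\hat\zeta-S\|\le2\eta,\qquad0\preceq N\preceq CI. \tag{8}
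$$

*Proof.* Let $S_{-t}=\sqrt T(\hat\beta_{-t}-\beta)$. Let $\mathcal E_t$ be the event that $\mathcal H_t$ holds and
$$
\|\bar x_{-t}\|\le c_1,\qquad\sigma_t\le C_1,\qquad\|S_{-t}\|\le\eta,\qquad\Big\|T^{-1/2}\sum_{s\ne t}z_s\ell'(\varepsilon_s)\Big\|\le C_\eta .
$$
Here $c_1$ is small and $C_1$ is large, and neither depends on $\eta$. The event $\mathcal E_t$ does not involve observation $t$.

The event $\mathcal H_t$ and the first two conditions have probability tending to one. The third has probability bounded away from zero, by the central limit theorem. Since $\ell'$ is odd and bounded, Chebyshev's inequality makes the failure probability of the fourth as small as we like. So $P(\mathcal E_t)\ge c_\eta$ for suitable $C_\eta$.

The updating formula for least squares reads
$$
S=S_{-t}+b_tw_t,\qquad w_t=\kappa_t(\varepsilon_t-\hat e_t)/\sqrt T,\qquad \hat e_t=\bar\varepsilon_{-t}+v_t^\top S_{-t}/\sqrt T .
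$$
Condition on the other observations and suppose that $\mathcal E_t$ holds. Then $|\hat e_t|\le C$, and $b_t$ has density at least $c$ on a ball $\{\|b\|\le c_2\}$. Given $b_t$, the variable $w_t$ has density at least $cT^{-q/2}D^{-q-1}$ on $J=[4D/c_2,5D/c_2]$. For $y\in B$ and $w\in J$, the point $(y-S_{-t})/w$ lies in that ball. The conditional probability of $\{S\in B,\ w_t\in J\}$ is therefore at least
$$
cT^{-q/2}D^{-q-1}\operatorname{vol}(B)\int_Jw^{-p}\,dw\ge cT^{-q/2}D^{-q-p}\operatorname{vol}(B).
$$

Set $\mathcal E=\bigcup_t(\mathcal E_t\cap\{w_t\in J\})$. On the $t$-th event, $m_t\asymp D$, while $m_s\le C_1$ for $s\ne t$. So the union is disjoint, and summing over $t$ gives (7). On the same event, $\bar\sigma_t\le C$ and $\|S-\zeta_t\|\le\eta+C/\sqrt T$, so (8) follows from Lemma 5.2. The bound on the score follows from the definition of $\mathcal E_t$, because $x_t$ and $\ell'$ are bounded. ∎

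### 5.3 Proof of Theorem 2.1

**Step 1:** *The Gaussian term.* Take $\alpha=0$ under both hypotheses. Since $E\ell'(\varepsilon_t)=0$ and $\ell''$ is bounded, the divergence between the two laws of the raw data is
$$
\sum_tE\big[\ell(\varepsilon_t)-\ell(\varepsilon_t-x_t^\top\delta/\sqrt T)\big]\le CD^2 .
$$
Hence every rule satisfies, for every $D>0$,
$$
\mathcal R\ge\tfrac14e^{-CD^2}. \tag{9}
$$
For bounded $D\ge1$, this proves (i), and (ii) is trivial. Assume from now on that $D$ is large. By (9), only the polynomial terms remain to be proved in (i). Note that $P(\mathcal G^c)$ is negligible relative to each $\pi_j$.

**Step 2:** *Lower bound for $\mathsf V$.* Fix the design, and let $\tilde X$ have rows $\tilde x_t^\top$. Define
$$
\Psi(\varepsilon)=-\varepsilon+T^{-1/2}\tilde X\{2S(\varepsilon)-\delta\}.
$$
The linear part of $\Psi$ is $2\Pi-I$, where $\Pi$ is the orthogonal projection onto the column space of $\tilde X$. So $\Psi$ is a bijection that preserves Lebesgue measure. Moreover,
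$$
S(\Psi\varepsilon)=S(\varepsilon)-\delta,\qquad r(\Psi\varepsilon)=-r(\varepsilon).
$$
Consequently, center $\beta_1^*$ with errors $\varepsilon$ and center $\beta_2^*$ with errors $\Psi\varepsilon$ produce exactly the same triple $(\hat\beta,X,rr^\top)$.

Let $\varphi\in[0,1]$ be the probability with which a rule chooses center 2 at this triple, and let $F(\varepsilon)=\prod_tf(\varepsilon_t)$. A change of variables gives
$$
2\mathcal R=E_X\int\{\varphi F(\varepsilon)+(1-\varphi)F(\Psi\varepsilon)\}\,d\varepsilon\ge E\min\Big\{1,\frac{F(\Psi\varepsilon)}{F(\varepsilon)}\Big\}.
$$
Put $h=2S-\delta$. Since $f$ is even, Taylor's formula yields
$$
\log\frac{F(\Psi\varepsilon)}{F(\varepsilon)}=\sum_t\{\ell(\varepsilon_t-\tilde x_t^\top h/\sqrt T)-\ell(\varepsilon_t)\}\ge-\|h\|\Big\|T^{-1/2}\sum_t\tilde x_t\ell'(\varepsilon_t)\Big\|-C\|h\|^2 .
$$
Apply Lemma 5.5 with $\eta=1$. On $\mathcal E\cap\{\|S-\delta/2\|\le1\}$, the right side is at least $-C$. By (7), this event has probability at least $c\pi_p$. Thus $\mathcal R\ge c\pi_p$.

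**Step 3:** *Lower bounds for $\mathsf P$ and rule (1).* The vector $\sqrt T(\hat\beta-\beta_1^*)$ equals $S$ under center 1 and $S+\delta$ under center 2. By (7), both laws dominate $c\pi_p$ times Lebesgue measure on $\{\|y\|\le D\}$. So every rule based on $\mathsf P$ has risk at least $c\pi_pD^p=c\pi_0$.

Rule (1) minimizes $(\hat\beta-\beta_k^*)^\top\hat Q(\hat\beta-\beta_k^*)$. On $\mathcal G$, it errs under center 1 whenever $\|S-\delta\|\le cD$, for a small $c$. By (7), this has probability at least $c\pi_0$.

**Step 4:** *Lower bound for rule (2).* Consider the tube
$$
B_\eta=\{s\delta+e:1\le s\le2,\ \|e\|\le\eta\}.
$$
Its volume is at least $c_\eta D$, so
$$
P(S\in B_\eta,\mathcal E)\ge c_\eta\pi_{p-1}. \tag{10}
$$
On this event, (8) gives $|S|_\Omega\ge\|S\|/(\|S\|+C)\ge1/2$. Also, $S-\delta=(1-1/s)S+e/s$. If $\mathcal G$ holds too, then $\Omega\succeq cI$ and
$$
|S-\delta|_\Omega\le(1-1/s)|S|_\Omega+C\eta/s<|S|_\Omega
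$$
for a small fixed $\eta$. So rule (2) errs under center 1 with probability at least $c\pi_{p-1}$.

**Step 5:** *Upper bounds.* It suffices to treat center 1, since the lemmas hold equally for $-\delta$. On $\mathcal G$, an error of rule (1) or of the nearest-center rule implies $\|S\|\ge cD$, so Lemma 5.4(a) applies. Rule (3) is covered by Lemma 5.4(c) with $K=0$.

An error of rule (2) implies $|\delta|_\Omega\le2|S|_\Omega$. On $\mathcal G$, this gives $W\ge cL$. Condition on $\mathcal F$ and use Lemmas 5.1 and 5.4(b). The error probability is at most
$$
P(\mathcal G^c)+2pE[e^{-cL^2}1_{\mathcal H}]\le Ce^{-cD^2}+C\pi_{p-1}\sum_{k\ge1}e^{-c(k-1)^2}k^{q+p-1}.
$$
The series converges, which completes the proof. ∎

### 5.4 Proof of Theorem 3.1

Put $D=\sqrt T\Delta$.

**Step 1:** *Impossibility.* We use the usual reduction to one test per individual. Number the centers so that $\|\beta_2^*-\beta_1^*\|=\Delta$, and set all intercepts to zero. Place $\lceil\nu n\rceil$ known individuals in each group. Give the other $n'\ge cn$ individuals independent uniform labels in $\{1,2\}$. Every resulting partition is admissible, and recovering it determines all $n'$ labels.

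The posterior distribution of the labels is a product. The average probability of exact recovery is therefore at most $(1-\mathcal R_{\mathsf I})^{n'}$, where $\mathcal R_{\mathsf I}$ is the smallest risk for one individual. By Theorem 2.1(i) and (9), the condition $\Delta/\Delta_{\mathsf I}\to0$ implies $n\mathcal R_{\mathsf I}\to\infty$. This proves (i).

**Step 2:** *The estimated centers.* Under (ii), $\log n=o(D^2)$ and $D^2\le M^2T$. So $\mathcal H$ holds for all individuals with probability tending to one. Since $E[\|S\|^21_{\mathcal H}]\le C$, we obtain
$$
\sum_i\|\hat\beta_i-\beta_i\|=O_P(n/\sqrt T).
$$
The objective value in the first step of Algorithm 1 is then also $O_P(n/\sqrt T)$. For every $k$, the triangle inequality gives
$$
|I_k|\min_l\|\hat\theta_l-\beta_k^*\|\le\sum_{i\in I_k}\Big\{\min_l\|\hat\beta_i-\hat\theta_l\|+\|\hat\beta_i-\beta_k^*\|\Big\}=O_P(n/\sqrt T).
$$
Since $D\to\infty$, different centers are matched to different $\hat\theta_l$. After relabeling, $\sqrt T\max_k\|\hat\theta_k-\beta_k^*\|=O_P(1)$.

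**Step 3:** *Levels $\mathsf V$ and $\mathsf P$.* Fix $K$ and suppose that the last quantity is at most $K$. Apply Lemma 5.4(c) to each individual and each wrong center. The lemma is uniform in $y,y'$, so it does not matter that the $\hat\theta_k$ depend on the data. The probability of any misassignment is at most
$$
Cn(\pi_p+e^{-cD^2}),
$$
which tends to zero if $\Delta/\Delta_{\mathsf V}\to\infty$. Now let $K\to\infty$. For $\mathsf P$, assign each individual to the nearest $\hat\theta_k$ and use Lemma 5.4(a) in the same way.

**Step 4:** *Level $\mathsf R$.* We use the median-of-means device (see Hsu and Sabato, 2016). Split each series into $k=\lceil16\log n\rceil$ blocks of length $\lfloor T/k\rfloor\to\infty$. By the central limit theorem, the least squares slope from one block is within $C\sqrt{k/T}$ of $\beta_i$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the blocks with probability at least $1-n^{-2}$.

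With probability tending to one, the coordinatewise medians are thus within $C\sqrt{\log n/T}=o(\Delta)$ of the true slopes for all individuals. Single linkage with $G$ clusters then recovers the partition. ∎

### 5.5 Proof of Theorem 3.2

We restore the index $i$ for individuals. Here $D\asymp\sqrt T$ and $\pi_{p-1}\asymp T^{-\gamma^*}$. The pairs $(S_i,\Omega_i)$ are i.i.d. By the central limit theorem and the law of large numbers, $S_i$ converges in law to $N(0,\Omega_0)$ and $\Omega_i$ converges in probability to $\Omega_0=E[\varepsilon_{it}^2]\operatorname{Var}(x_{it})^{-1}$.

Statements about the sample below hold with probability tending to one. Steps 1–3 show that the algorithm assigns an individual to the group that holds a clear majority of its similarity. Steps 4 and 5 determine when this is the correct group.

**Step 1:** *The similarities.* By Lemma 5.1 and a union bound, $\mathcal G$ holds for all individuals and $\max_i|S_i|_{\Omega_i}\le C\sqrt{\log T}$. Thus, with $\omega=\exp(C\sqrt{\log T})=T^{o(1)}$,
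$$
A_{ij}\ge\omega^{-1}\ \text{ within groups},\qquad A_{ij}\le\omega\exp(-|\delta|_{\Omega_i+\Omega_j})\ \text{ across groups}. \tag{11}
$$
Fix $\epsilon\in(0,1/4)$, and call $j$ *regular* if $\|\Omega_j\|\le T^{2\epsilon}$. Since $E[\|\Omega\|1_{\mathcal H}]\le CT^{-1}E\|r\|^2\le C$, Markov's inequality shows that at most $nT^{-\epsilon}$ individuals are not regular. For regular $i,j$ in different groups, $A_{ij}\le\omega\exp(-cT^{1/2-\epsilon})$. Therefore
$$
\mathrm{cut}:=\sum_{i\in I_1,\,j\in I_2}A_{ij}\le2n^2T^{-\epsilon}.
$$

Let $\mathrm{vol}_k=\sum_{i\in I_k}d_i$ and $\mathrm{vol}=\mathrm{vol}_1+\mathrm{vol}_2$. The average similarity within a group has variance $O(1/n)$, and its mean converges to the same positive limit in both groups. So $\mathrm{vol}_1/n^2$ and $\mathrm{vol}_2/n^2$ converge in probability to a common positive constant.

**Step 2:** *The second eigenvector.* We use standard identities for the normalized Laplacian (von Luxburg, 2007). All $A_{ij}$ are positive, so the eigenvalue zero is simple, with eigenvector $(\sqrt{d_i/\mathrm{vol}})_i$. Write the second eigenvector as $(\phi_i\sqrt{d_i/\mathrm{vol}})_i$ and its eigenvalue as $\lambda$. Then $\sum_id_i\phi_i=0$, $\sum_id_i\phi_i^2=\mathrm{vol}$, and
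$$
\tfrac12\sum_{i,j}A_{ij}(\phi_i-\phi_j)^2=\lambda\,\mathrm{vol},\qquad(1-\lambda)\phi_i=\sum_j\frac{A_{ij}}{d_i}\phi_j. \tag{12}
$$
The variational characterization of $\lambda$, with a test vector that is constant on each group, gives
$$
\lambda\le\mathrm{cut}\,(1/\mathrm{vol}_1+1/\mathrm{vol}_2)\le CT^{-\epsilon}.
$$
Let $\bar\phi_k$ be the average of $\phi_i$ over $I_k$. By (11) and the first identity in (12),
$$
n^{-1}\sum_k\sum_{i\in I_k}(\phi_i-\bar\phi_k)^2\le C\omega T^{-\epsilon}. \tag{13}
$$
The two constraints on $\phi$ now imply, after a choice of sign, that $\bar\phi_1\to1$ and $\bar\phi_2\to-1$.

By (11), $A_{ij}/d_i\le2\omega/n$. By (13) and the Cauchy–Schwarz inequality, replacing each $\phi_j$ by its group average in the second identity of (12) causes an error of at most $C\omega^{3/2}T^{-\epsilon/2}\to0$. Hence, uniformly in $i$,
$$
\phi_i=2h_i-1+o_P(1),\qquad h_i=d_i^{-1}\sum_{j\in I_1}A_{ij}. \tag{14}
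$$

**Step 3:** *The $k$-means step.* Up to the signs of the columns, the normalized rows are $u(\phi_i)$, where $u(\phi)=(1,\phi)/\sqrt{1+\phi^2}$. This map is Lipschitz. By (13), the true partition with centers $u(1),u(-1)$ has cost $o_P(n)$. The optimal cost is no larger, and both groups have $n/2$ members. By the triangle inequality, the optimal centers converge to $u(1)$ and $u(-1)$.

Each row is assigned to its nearest center. So the first cluster contains all but $o_P(n)$ members of $I_1$. For every fixed $c>0$, (14) shows that it contains all $i$ with $h_i\ge1/2+c$ and no $i$ with $h_i\le1/2-c$.

**Step 4:** *Success for $\gamma<\gamma^*$.* Choose $\epsilon$ so that $\gamma+2\epsilon(q+p-1)<\gamma^*$. Lemma 5.4(b) with $w=T^{2\epsilon}$ and a union bound give $\min_iL_i>T^{2\epsilon}$. For any $i$ and any regular $j$, we have $\Omega_i+\Omega_j\preceq CT^{2\epsilon}\Gamma_i$. Hence $|\delta|_{\Omega_i+\Omega_j}\ge cT^\epsilon$.

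By (11), the total similarity of $i$ to the other group is at most $2nT^{-\epsilon}$. Its total similarity to its own group is at least $n/(2\omega)$. Thus $h_i\to1$ uniformly on $I_1$ and $h_i\to0$ uniformly on $I_2$. Step 3 gives exact recovery.

**Step 5:** *Failure for $\gamma>\gamma^*$.* Fix a small $\eta$. By (10) and independence, there is an $i\in I_1$ for which $\mathcal E$ holds and $S_i\in B_\eta$.

Let $(S',\Omega')$ be an independent copy of $(S,\Omega)$, let $E'$ be the expectation over it, and put $\Xi=\Omega_i+\Omega'$. Apply Hoeffding's inequality conditionally on individual $i$, and take a union bound over $i\in I_1$. The average similarities of $i$ to $I_1$ and $I_2$ are then within $o(1)$ of, respectively,
$$
F_1=E'\exp(-|S_i-S'|_\Xi),\qquad F_2=E'\exp(-|S_i-\delta-S'|_\Xi).
$$

With probability $1-o(1)$, we have $\Omega_0/2\preceq\Omega'\preceq2\Omega_0$ and $\|S'\|\le T^{1/4}$. In that case (8) gives $\Xi=\hat\zeta\hat\zeta^\top+N'$ with $cI\preceq N'\preceq CI$ and $\|\hat\zeta\|\asymp\sqrt T$. Since
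$$
\Xi^{-1}\hat\zeta=\frac{N'^{-1}\hat\zeta}{1+\hat\zeta^\top N'^{-1}\hat\zeta},
$$
we obtain $|\hat\zeta|_\Xi=1-o(1)$ and $\hat\zeta^\top\Xi^{-1}S'=o(1)$.

Moreover, $S_i=\hat\zeta+O(\eta)$ and $S_i-\delta=(1-1/s)\hat\zeta+O(\eta)$, where $0\le1-1/s\le1/2$. With $\chi=|S'|_\Xi^2$, it follows that
$$
|S_i-S'|_\Xi\ge\sqrt{1+\chi}-C\eta-o(1),\qquad|S_i-\delta-S'|_\Xi\le\sqrt{1/4+\chi}+C\eta+o(1).
$$
The function $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, so
$$
F_2-F_1\ge E'\big[e^{-\sqrt{1/4+\chi}}-e^{-\sqrt{1+\chi}}\big]-C\eta-o(1).
$$
Since $\chi\le|S'|_{\Omega'}^2$, which is tight, the expectation exceeds a positive constant that does not depend on $\eta$. For small $\eta$ we therefore have $F_2-F_1\ge c$, and so $h_i\le1/2-c'$ for a constant $c'>0$. By Step 3, individual $i$ is separated from the majority of its own group, and exact recovery fails. ∎
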